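\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{parskip}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\VC}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\sm}{\setminus}
\newcommand{\sub}{\subseteq}

\title{Maximal-Shattering Sequences of Abstract and Geometric Set Systems}
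\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52C35. Secondary: 05D05, 03C98, 03D35.}
\keywords{VC-dimension, $k$-fold unions, shatter isomorphisms, point-line configurations}

\begin{document}

\begin{abstract}
The $k$-th term $s_k$ of the maximal-shattering sequence of a set system counts the isomorphism types of the largest sets shattered by its $k$-fold unions. Eleftheriou, Papadopoulos and Westhead introduced this sequence, and asked what its general properties are and whether it must be non-decreasing.

We determine exactly which sequences of positive integers arise from set systems of finite VC-dimension: those with $s_1=1$ for which $\log s_k$ is bounded by a polynomial in $k$. We also show that, for an absolute $c>0$, any integers $1\leq s_k\leq\lceil(ck)^{2k/9}\rceil$, prescribed for $k\geq6$, are realised by the lines on a suitable subset of $\R^2$ with no four collinear points. For such subsets, this range is optimal up to the constant in the exponent. Finally, we show that it is undecidable whether the sequence of a given semialgebraic set system is non-decreasing.
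\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The \emph{VC-dimension} of a family of sets, introduced in \cite{VC71}, is the size of the largest set from which the family cuts out every subset. It controls sample sizes in learning theory, and its finiteness underlies the notion of NIP in model theory. Once this size is known, one may ask what the sets attaining it look like. The question becomes interesting when the family is built from a simpler one, for example by taking unions, since each extremal set then inherits a structure from the simpler family. Eleftheriou, Papadopoulos and Westhead \cite{EPW25} proposed counting these structures.

We recall their definitions. A \emph{set system} $(X,\Scal)$ consists of a set $X$, which for us is always infinite, and a family $\Scal$ of subsets of $X$. For $Y\sub X$, the members of $\Scal|_Y:=\{S\cap Y:S\in\Scal\}$ are the \emph{traces} of $\Scal$ on $Y$. The family $\Scal$ \emph{isolates} $Z\sub Y$ if $Z$ is a trace, and \emph{shatters} $Y$ if it isolates all subsets of $Y$. The supremum of the sizes of finite shattered sets is $\VC(\Scal)$. Put
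\[
 \Scal^{\cup k}:=\{S_1\cup\dots\cup S_k:S_1,\dots,S_k\in\Scal\},\qquad d_k(X,\Scal):=\VC(\Scal^{\cup k}).
\]
Two sets $Y,Y'\sub X$ are \emph{shatter-isomorphic} if some bijection $Y\to Y'$ carries $\Scal|_Y$ onto $\Scal|_{Y'}$. When $\VC(\Scal)$ is finite, $s_k(X,\Scal)$ denotes the number of shatter-isomorphism types among the sets of size $d_k(X,\Scal)$ shattered by $\Scal^{\cup k}$. The sequence $(s_k)_{k\geq1}$ is the \emph{maximal-shattering sequence} of $(X,\Scal)$.

Write $\F_1$ for the family of all lines in $\R^2$, and $\F_k$ for $\F_1^{\cup k}$. The main results of \cite{EPW25} say that $(\R^2,\F_1)$ has $d_2=5$ and $d_3=9$, with $s_2=2$ and $s_3=5$. That paper poses the problem of finding general properties of maximal-shattering sequences, and asks in particular whether they are non-decreasing \cite[Question~3.8]{EPW25}. Our first result solves this problem. Apart from the first term and a bound on the growth, there is no restriction at all.

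\begin{thmx}\label{thm:A}
A sequence $(a_k)_{k\geq1}$ of positive integers is the maximal-shattering sequence of a set system of finite VC-dimension if and only if $a_1=1$ and there is a constant $C$ such that $a_k\leq 2^{k^C}$ for all $k$.
\end{thmx}

The exponent $C$ is governed by the VC-dimension. In VC-dimension $1$ the sequence is constant (Lemma~\ref{lem:first}). In each higher dimension we locate the threshold up to a polylogarithmic factor in $\log s_k$.

\begin{thmx}\label{thm:B}
Let $d\geq2$.
\begin{enumerate}
\item Every set system of VC-dimension $d$ satisfies $\log s_k=O_d\big(k^d(\log k)^{d+1}\big)$ for $k\geq2$.
\item There is $k_0=k_0(d)$, which can be taken to be $2$ if $d\geq13$, with the following property. Given any integers $1\leq a_k\leq 2^{k^d/8}$ for $k\geq k_0$, some set system of VC-dimension $d$ has $s_k=a_k$ for all $k\geq k_0$.
\end{enumerate}
\end{thmx}

One might hope that geometry restores some regularity. For $X\sub\R^2$, write $(X,\F_1)$ for the system cut out on $X$ by \emph{all} lines. If $X$ has no three collinear points, then $d_k=2k$ and $s_k=1$ for every $k$. Allowing three points on a line already gives arbitrary behaviour.

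\begin{thmx}\label{thm:C}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item Every infinite $X\sub\R^2$ with no four collinear points satisfies $s_k(X,\F_1)\leq(3k)^{12k}$ for all $k$.
\item Given any integers $1\leq a_k\leq\lceil(ck)^{2k/9}\rceil$ for $k\geq6$, there is an infinite $X\sub\R^2$ with no four collinear points such that $d_k(X,\F_1)=3k$ and $s_k(X,\F_1)=a_k$ for all $k\geq6$.
\end{enumerate}
\end{thmx}

For instance, there is a planar set whose sequence takes every positive integer value infinitely often. The set $X$ depends on the prescribed sequence, and we do not determine any new term of the sequence of the whole plane.

Definability does not restore regularity either. Call $(X,\Scal)$ \emph{semialgebraic} if $X$ is a semialgebraic set and $\Scal$ is the family of fibres of a semialgebraic set over a semialgebraic set of parameters.

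\begin{thmx}\label{thm:D}
For every $m\geq1$ and every semialgebraic $E\sub\R^{1+m}$, there is a semialgebraic set system with
\[
 s_k=1+\big|\{a\in\{2,\dots,k\}^m:(k,a)\in E\}\big|\qquad\text{for all }k\geq1.
\]
Moreover, no algorithm decides, from formulas with rational coefficients defining a semialgebraic set system, whether its maximal-shattering sequence is non-decreasing.
\end{thmx}

The difficulty in prescribing all the terms at once is that extremal sets tend to produce other extremal sets, through their subsets and through disjoint unions. We prevent both. For each $k$ we build many cyclic configurations which are extremal for $k$-fold unions, but have no proper subset that is extremal for any number of sets. We then glue the configurations we want at one common point, so that no two of them are disjoint.

\textbf{Structure of the paper.} Section~\ref{sec:history} reviews earlier work, and Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:cycles} gives the abstract construction. From it we deduce Theorems~\ref{thm:A} and~\ref{thm:B} in Section~\ref{sec:abstract}, and Theorem~\ref{thm:D} in Section~\ref{sec:semialgebraic}. The planar configurations are studied in Section~\ref{sec:ladders} and assembled in Section~\ref{sec:plane}, where Theorem~\ref{thm:C} is proved. These last two sections are independent of Sections~\ref{sec:cycles}--\ref{sec:semialgebraic}.

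\section{Remarks on Earlier Work}\label{sec:history}

Most work on $k$-fold unions concerns $d_k$ rather than $s_k$. The basic estimate is due to Blumer, Ehrenfeucht, Haussler and Warmuth.

\begin{fact}[{\cite[Lemma~3.2.3]{BEHW89}}]\label{fact:behw}
If $\VC(\Scal)=d\geq1$, then $\VC(\Scal^{\cup k})\leq 2dk\log_2(3k)$.
\end{fact}

This order of growth is attained by abstract set systems \cite{EA07,Eis09}, and by half-spaces in dimension at least four \cite{CMK19}. For lines in the plane, Hoshen and Samotij \cite{HS26} recently proved the optimal lower bound in the related problem on $\varepsilon$-nets. None of these results counts the extremal sets.

The closest work to ours is \cite{EPW25}, and we know of no other published results on $(s_k)$. Besides computing $s_2$ and $s_3$ for the plane, it characterises the nine-point sets without four collinear points that $\F_3$ shatters. The necessity proof there examines how the complement of a single point can be isolated \cite[Section~6, Case~B]{EPW25}. We borrow this test in Proposition~\ref{prop:cycle-nec} and Lemma~\ref{lem:flexible}. We also use standard tools of matching theory, for which see \cite{LP86}.

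Our upper bounds are direct applications of Fact~\ref{fact:behw} and two known counting results.

\begin{fact}[{Alon, Moran and Yehudayoff \cite[Theorem~11]{AMY}}]\label{fact:amy}
For fixed $d\geq1$, the number of families of VC-dimension at most $d$ on an $n$-element set, where $n\geq2$, is $n^{O_d(n^d)}$.
\end{fact}

\begin{fact}[{R\'onyai, Babai and Ganapathy \cite{RBG01}}]\label{fact:rbg}
Let $f_1,\dots,f_m$ be real polynomials of degree at most $D$ in $N$ variables. As $z$ ranges over $\R^N$, the set $\{i:f_i(z)=0\}$ takes at most $\binom{mD+N}{N}$ values.
\end{fact}

\section{Restrictions on the Sequence}\label{sec:upper}

\begin{lemma}\label{lem:first}
Every set system of finite VC-dimension has $s_1=1$. If $\VC(\Scal)=1$, then $s_k=1$ for all $k$.
\end{lemma}

\begin{proof}
The traces on a set shattered by $\Scal$ are all its subsets, so $s_1=1$. If $\Scal^{\cup k}$ shatters $Y$, then the empty set and all singletons of $Y$ are traces of $\Scal$. A trace with two or more points would then give a pair shattered by $\Scal$. So, when $\VC(\Scal)=1$, the type of $Y$ depends only on $|Y|$.
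\end{proof}

\begin{proposition}\label{prop:upper}
Theorem~\ref{thm:B}(1) and Theorem~\ref{thm:C}(1) hold.
\end{proposition}

\begin{proof}
For the first statement, each type counted by $s_k$ is represented by a family of VC-dimension at most $d$ on $n=d_k$ points. We have $n=O(dk\log k)$ by Fact~\ref{fact:behw}, and we apply Fact~\ref{fact:amy}.

For the second, a set shattered by $\F_k$ is covered by $k$ lines, so $n=d_k\leq3k$. The traces of lines on a finite set are determined by its collinear triples. These are given by the vanishing of $\binom n3$ quadratic polynomials in the $2n$ coordinates. For $n\geq3$, Fact~\ref{fact:rbg} yields
\[
 s_k\leq\binom{2\binom n3+2n}{2n}\leq\big(e(n^2/6+1)\big)^{2n}\leq n^{4n}\leq(3k)^{12k}.
\]
For $n\leq2$ there is only one type.
\end{proof}

\section{Set Systems Built from Cycles}\label{sec:cycles}

\begin{notation}
We abbreviate $A\cup\{x\}$ to $A+x$ and $A\sm\{x\}$ to $A-x$. A directed edge $e$ has tail $e^-$ and head $e^+$.
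\end{notation}

\begin{definition}
A \emph{scheme} is an infinite directed graph $G$, with at least one edge and no loops, in which all in-degrees and out-degrees are at most $1$. Some of its edges are designated as \emph{base edges}. We require that each connected component has at most one base edge, and that each cycle has one. Cycles of length $2$ are allowed.
\end{definition}

Fix $d\geq2$ and a scheme $G$. To each edge $e$ attach a $d$-element set $L_e$ with two distinct marked points $x_e,y_e$. These sets are disjoint from $V(G)$ and from each other, with one exception: all base edges $e$ have the same point $x_e=o$. Let $X:=V(G)\cup\bigcup_eL_e$. We call the points $x_e$ the \emph{$x$-points}, and we distinguish three kinds of subsets of $X$.
\begin{itemize}
\item The \emph{large sets} are $L_e+e^+$ and $L_e+e^-$, for each edge $e$.
\item The \emph{forbidden sets} are $L_e-x_e+e^+$ and $L_e-y_e+e^-$, for each edge $e$.
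\item The \emph{optional sets} are the $d$-element sets containing at least two distinct $x$-points.
\end{itemize}
Let $\D$ be any family of optional sets. Define $\Scal=\Scal(G,\D)$ to consist of the large sets, together with all sets of size at most $d$ that are neither forbidden nor in $\D$. For a cycle $\Gamma$ of $G$, put
\[
 Y_\Gamma:=V(\Gamma)\cup\bigcup_{e\in\Gamma}L_e.
\]
If $\Gamma$ has length $k$, then $|Y_\Gamma|=(d+1)k$.

\begin{lemma}\label{lem:basic}
Each large set contains exactly one forbidden set and no optional set. If $Y\sub X$ contains a large set $A$, then the forbidden subset of $A$ is not a trace of $\Scal$ on $Y$. Moreover, $\VC(\Scal)=d$.
\end{lemma}

\begin{proof}
Let $B$ be a forbidden set attached to $e$, with vertex $w$. Any large set containing $B$ has the form $L_f+w$, where $L_f$ meets $L_e$. If $f\neq e$, then $e$ and $f$ are base edges sharing the vertex $w$, which is impossible. So $B$ lies only in the large set $A=L_e+w$. It follows that each large set contains just one forbidden set. It contains no optional set, since it has only one $x$-point.

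The only member of $\Scal$ containing $B$ is $A$, so $B$ is not a trace on any $Y\supseteq A$. A shattered set of size $d+1$ would have to be large, and so none exists. On the other hand, every subset of $L_e$ belongs to $\Scal$.
\end{proof}

Members of $\Scal$ have at most $d+1$ points, so $d_k\leq(d+1)k$. We now identify the sets that attain this bound.

\begin{proposition}[Sufficiency]\label{prop:cycle-suf}
If $\Gamma$ is a cycle of length $k$, then $\Scal^{\cup k}$ shatters $Y_\Gamma$.
\end{proposition}

\begin{proof}
Number the edges of $\Gamma$ modulo $k$, so that edge $i$ runs from $w_{i-1}$ to $w_i$. Given $Z\sub Y_\Gamma$, we partition $Z$ into $k$ members of $\Scal$, some of which may be empty.

If there is no $j$ with $Z\cap L_j=L_j-y_j$, then the sets $Z\cap(L_i+w_{i-1})$ will do, by Lemma~\ref{lem:basic}. So fix such a $j$, and consider instead the sets $Z_i:=Z\cap(L_i+w_i)$. Call $i$ \emph{bad} if $Z_i=L_i-x_i+w_i$. If $i$ is not bad, then $Z_i\in\Scal$. We may therefore assume that some index is bad. Note that $j$ is not bad.

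\textbf{Case I:} At least two indices are bad. Permute the points $y_i$ cyclically among the bad sets $Z_i$. Each new set has size $d$ and no $x$-point, so it is not optional. It contains $w_i$ and $y_h$ for some $h\neq i$. The only forbidden set containing $y_h$ has $w_h$ as its vertex, so the new set is not forbidden either.

\textbf{Case II:} Exactly one index $i$ is bad. Replace $Z_i$ and $Z_j$ by
\[
 L_i-x_i+x_j\qquad\text{and}\qquad Z_j-x_j+w_i.
\]
Both sets have size at most $d$. The first has no vertex and only one $x$-point, and the second has no marked point. So neither is forbidden or optional.
\end{proof}

\begin{proposition}[Necessity]\label{prop:cycle-nec}
If $|Y|=(d+1)k$ and $\Scal^{\cup k}$ shatters $Y$, then $Y=Y_\Gamma$ for a cycle $\Gamma$ of length $k$.
\end{proposition}

\begin{proof}
Since $Y$ itself is isolated, it is a disjoint union of $k$ large sets $L_e+w_e$, where $e$ ranges over a set $I$ of $k$ edges. If $L_f\sub Y$, then $y_f\in Y$, and hence $f\in I$.

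Suppose that some component of the subgraph formed by $I$ is a path. This path has one more vertex than it has edges, and the vertices $w_e$ are distinct. So one of its two ends is a vertex $w_e$, and $e$ is the only edge of $I$ at this vertex. Let $B=L_e-p+w_e$ be the forbidden subset of $L_e+w_e$.

Write $Y-p$ as a union of $k$ traces of $\Scal$. The sum of their sizes is at least $|Y-p|=(d+1)k-1$, and exceeds this number by at most $1$. In particular, no two of them share two points. Those of size $d+1$ are large sets attached to edges of $I-e$, and these edges are distinct because $d\geq2$. So at most $k-1$ of the traces are large. The bound on the sum then forces exactly $k-1$ large traces and one trace of size $d$. None of the large ones meets $B$. Hence the last trace is $B$, contradicting Lemma~\ref{lem:basic}.

Thus $I$ is a union of cycles. Each cycle has a base edge, and only one of the disjoint sets $L_e$, $e\in I$, can contain $o$. So $I$ is a single cycle $\Gamma$, and $Y=Y_\Gamma$.
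\end{proof}

\begin{corollary}\label{cor:types}
If $G$ has a cycle of length $k$, then $d_k(X,\Scal)=(d+1)k$, and $s_k(X,\Scal)$ is the number of types among the sets $Y_\Gamma$ with $\Gamma$ of length $k$. The traces on $Y_\Gamma$ are exactly the members of $\Scal$ contained in $Y_\Gamma$.
\end{corollary}

\begin{proof}
Only the last sentence needs comment. A member of $\Scal$ that is not contained in $Y_\Gamma$ meets it in fewer than $d$ points, and every set of that size belongs to $\Scal$.
\end{proof}

\section{Prescribing the Sequence}\label{sec:abstract}

\begin{lemma}\label{lem:many}
Let $d\geq2$. There is $k_0\geq2$, equal to $2$ if $d\geq13$, such that for every cycle $\Gamma$ of length $k\geq k_0$, the choices of $\D$ give $Y_\Gamma$ at least $2^{k^d/8}$ different types.
\end{lemma}

\begin{proof}
Among the $n=(d+1)k$ points of $Y_\Gamma$, exactly $k$ are $x$-points. So the number of optional subsets of $Y_\Gamma$ is at least
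\[
 \binom k2\binom{dk}{d-2}\geq\frac{k^2}{4}\cdot k^{d-2}=\frac{k^d}4.
\]
By Corollary~\ref{cor:types}, different choices of which of these to put in $\D$ give different families of traces. Each type accounts for at most $n!$ such families. It therefore suffices to have $n\log_2n\leq k^d/8$, which holds for all large $k$. If $d\geq13$, then $8(d+1)^2\leq2^{d-2}\leq k^{d-2}$ for all $k\geq2$, and so even $n^2\leq k^d/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Part (1) is in Proposition~\ref{prop:upper}. For (2), let $G$ be the disjoint union of $a_k$ cycles of length $k$, for each $k\geq k_0$, with one base edge on each cycle. An optional set contains an $x$-point other than $o$, so it lies in at most one $Y_\Gamma$. We can therefore choose $\D$ separately inside each $Y_\Gamma$. By Lemma~\ref{lem:many}, we can give the $a_k$ cycles of length $k$ pairwise different types. Now apply Lemma~\ref{lem:basic} and Corollary~\ref{cor:types}.
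\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
The conditions are necessary by Lemma~\ref{lem:first} and Theorem~\ref{thm:B}(1). Conversely, choose an integer $d\geq\max\{13,C+3\}$. Then $k^C\leq k^d/8$ for all $k\geq2$. So Theorem~\ref{thm:B}(2) gives a set system with $s_k=a_k$ for all $k\geq2$, and $s_1=1=a_1$ by Lemma~\ref{lem:first}.
\end{proof}

\section{Semialgebraic Set Systems}\label{sec:semialgebraic}

A scheme may have uncountably many components, and those which are not cycles play no part in Corollary~\ref{cor:types}. We exploit this with a continuous family of graphs in which a cycle closes up only at integer values of the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Let
\[
 T:=\{(t,a)\in E:2\leq a_j\leq t\text{ for all }j\}\ \cup\ \{(t,1,\dots,1):t\geq2\}\ \sub\ \R^{1+m}.
\]
The vertices of $G$ are the pairs $(\tau,r)$, where $\tau=(t,a)\in T$ and $r\in[0,t)$ is real. We read $(\tau,t)$ as $(\tau,0)$. For each $r\in[0,t-1]$ such that no $a_j$ lies in the open interval $(r,r+1)$, include an edge $e(\tau,r)$ from $(\tau,r)$ to $(\tau,r+1)$. The base edges are the edges $e(\tau,0)$.

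A cycle has to pass through some $(\tau,0)$, and then through $(\tau,1),(\tau,2),\dots$ in turn. So $\tau$ contributes a cycle if and only if $t$ and all the $a_j$ are integers. In that case it contributes exactly one cycle $\Gamma_\tau$, of length $t$. In particular, $G$ is a scheme.

Take $d=2^m+1$ and $L_e=\{e\}\times\{1,\dots,d\}$, with $x_e=(e,1)$ and $y_e=(e,2)$, and identify the $x$-points of the base edges. Partition $\{3,\dots,d\}$ into sets $J_1,\dots,J_m$ with $|J_j|=2^{j-1}$. For each $\tau=(t,a)\in T$ and each $j$ such that $a_j\geq2$ and the edge $f=e(\tau,a_j-1)$ exists, put into $\D$ the optional sets
\[
 L_b-(b,h)+x_f\qquad(h\in J_j),\quad\text{where }b=e(\tau,0).
\]

The set $X$ is a finite disjoint union of semialgebraic sets, so we may regard it as a semialgebraic set. The $(d+1)$-tuples which list a non-empty member of $\Scal(G,\D)$, with repetitions allowed, also form a semialgebraic set. Adding one parameter for the empty set shows that $(X,\Scal(G,\D))$ is semialgebraic.

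\textit{Claim.} The type of $Y_{\Gamma_\tau}$ determines $\tau$.

\textit{Proof of Claim.} The size of the set determines $t$. The large sets are the traces of size $d+1$, and the sets $L_e$ are their pairwise intersections of size $d$. This recovers the cycle, as yet without its orientation or base edge. The members of $\D$ inside $Y_{\Gamma_\tau}$ are the $d$-element sets which are not traces and lie in no large set. If there are none, then $a=(1,\dots,1)$.

Otherwise, each of them has $d-1\geq2$ points in $L_b$ and one further point $x_f$. This identifies $b$, as well as $f$ and $x_f$. The head of $f$ is the end $w$ of $f$ for which $L_f-x_f+w$ is not a trace. We thus know the orientation, and hence the integer $r$ with $f=e(\tau,r)$. The number of members of $\D$ containing $x_f$ is $\sum_{j:a_j=r+1}2^{j-1}$. These numbers determine $a$.\hfill$\blacksquare_{\textit{Claim}}$

The formula for $s_k$ now follows from Corollary~\ref{cor:types} if $k\geq2$, and from Lemma~\ref{lem:first} if $k=1$.

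For the last assertion, note that formulas defining the system can be computed from a formula defining $E$. Given $p\in\mathbb Z[z_1,\dots,z_n]$, take
\[
 E=\{(t,a_1,\dots,a_{n+1}):p(a_1-2,\dots,a_n-2)=0\text{ and }t=2a_{n+1}\}.
\]
Then $s_k=1$ for all odd $k$. If $p$ has no zero in non-negative integers, the same holds for even $k$. If it has one, then $s_k>1$ for all large even $k$. So the sequence is non-decreasing exactly when $p$ has no such zero, and this is undecidable by Matiyasevich's theorem \cite{Mat70}.
\end{proof}

\begin{remark}
Taking $E=\{(t,a_1,a_2):a_1(a_2-1)=t\}$ gives a semialgebraic set system for which $s_k$ is the number of divisors of $k$.
\end{remark}

\section{Minimal Configurations of \texorpdfstring{$3k$}{3k} Points}\label{sec:ladders}

With lines we can no longer choose the small traces freely, since any two points span a line. We therefore need a different family of configurations.

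\subsection*{Terminology}
A \emph{triple system} is a set of points with a family of three-element subsets, its \emph{triples}, any two of which share at most one point. A planar set with no four collinear points is a triple system, whose triples are its collinear ones. Two finite sets of this kind are shatter-isomorphic exactly when they are isomorphic as triple systems. A \emph{matching} is a family of disjoint triples, and it is a \emph{perfect matching of $Y$} if its union is $Y$.

\begin{definition}
Let $Y$ be a finite non-empty set of points in a triple system. A \emph{hole} of $Y$ is a three-element set $T\sub Y$ such that $T$ is not a triple and $Y\sm T$ has a perfect matching. We say that $Y$ is \emph{flexible} if it has a perfect matching and each of its points lies in a hole.
\end{definition}

\begin{lemma}\label{lem:flexible}
Let $Y\sub\R^2$ consist of $3k$ points, no four of them collinear. If $\F_k$ shatters $Y$, then $Y$ is flexible.
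\end{lemma}

\begin{proof}
The $k$ lines isolating $Y$ give a perfect matching. Let $x\in Y$, and consider $k$ lines isolating $Y-x$. Their traces are either $k-1$ triples and a pair, all disjoint, or $k$ triples with exactly one point covered twice. In the second case, remove that point from one of its two triples. Either way, $Y-x$ is partitioned into $k-1$ triples and a pair $\{y,z\}$ whose line avoids $x$. Then $\{x,y,z\}$ is a hole.
\end{proof}

\subsection*{The configurations}
Let $k\geq6$. The triple system $H_k$ has $3k$ points: the \emph{centres} $b_1,\dots,b_k$, and points $u_i,v_i$ for $0\leq i\leq k$, subject to the identifications
\[
 u_k=v_0,\qquad v_k=u_0.
\]
Its triples are
\[
 R_i=\{v_{i-1},b_i,u_i\},\qquad C_i=\{u_{i-1},b_i,v_i\}\qquad(1\leq i\leq k),
\]
together with
\[
 E_1=\{b_1,u_2,v_2\},\qquad E_2=\{b_2,u_0,u_3\},\qquad E_3=\{b_3,u_1,v_1\}.
\]
Each triple contains exactly one centre, namely the one with the same index. The following schematic picture shows three consecutive pairs $R_i,C_i$. Only the segments drawn represent triples.

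\begin{center}
\begin{tikzpicture}[scale=0.85]
\foreach \x in {0,3,6}{
 \draw (\x,0)--(\x+3,2);
 \draw[dashed] (\x,2)--(\x+3,0);
 \fill (\x+1.5,1) circle (2.2pt);}
\foreach \x/\n in {0/{i-2},3/{i-1},6/{i},9/{i+1}}{
 \fill (\x,0) circle (2.2pt);
 \fill (\x,2) circle (2.2pt);
 \node[below] at (\x,-0.05) {$v_{\n}$};
 \node[above] at (\x,2.05) {$u_{\n}$};}
\node[above] at (1.5,1.15) {$b_{i-1}$};
\node[above] at (4.5,1.15) {$b_i$};
\node[above] at (7.5,1.15) {$b_{i+1}$};
\end{tikzpicture}
\end{center}

The intersection graph of the $R_i$ and $C_i$ is a non-bipartite circular ladder: a prism for odd $k$, and a M\"obius ladder for even $k$. These triples supply the holes, while the $E_i$ are there to create a perfect matching.

A \emph{decoration} is a family $\Pi$, possibly empty, of disjoint three-element subsets of
\[
 \{b_i:8\leq i\leq k-2,\ i\equiv2\pmod3\}.
\]
Let $H_k(\Pi)$ be obtained from $H_k$ by adding the members of $\Pi$ as triples. By inspection, it is a triple system in which every point lies in at most three triples. A \emph{realisation} of it is a labelled set of $3k$ points in $\R^2$ whose collinear triples are exactly the triples of $H_k(\Pi)$. A realisation has no four collinear points.

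\begin{lemma}\label{lem:realise}
Every $H_k(\Pi)$ has a realisation.
\end{lemma}

\begin{proof}
We place the points in stages. After each stage, the collinear triples will be exactly the triples of $H_k(\Pi)$ all of whose points have been placed. Two simple steps preserve this property. A point that completes no triple is placed off all the lines spanned so far. A point that completes exactly one triple is placed on the line through the other two points of that triple, and off all other spanned lines. This is possible, and creates just one collinear triple, because the line in question contains only two placed points.

Begin by placing $b_2,u_1,v_1,u_2,v_2,b_1,b_3,v_0,v_3$ in this order. The first three complete no triple, and the others complete $R_2,C_2,E_1,E_3,R_1,C_3$, respectively.

Next, the lines $b_1v_1$ and $v_2b_3$ are distinct, and each contains only two placed points. Let $u_0$ and $u_3$ be their respective intersections with a line $l$ through $b_2$. For all but finitely many $l$, these points are distinct, each lies on only one previously spanned line, and $l$ contains no previously placed point except $b_2$. The new triples are then exactly $C_1$, $R_3$ and $E_2$.

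For $i=4,\dots,k-2$, place $b_i,u_i,v_i$ in this order by simple steps. Here $b_i$ completes at most one triple, a member of $\Pi$, while $u_i$ and $v_i$ complete $R_i$ and $C_i$. Let $Q$ be the set of points placed so far.

It remains to place $u=u_{k-1}$, $v=v_{k-1}$, $b=b_{k-1}$ and $b'=b_k$. Write $p=v_{k-2}$, $p'=u_{k-2}$, $q=v_k$ and $q'=u_k$, which are four distinct points of $Q$. Choose $(u,v)$ generically, and define $b,b'$ as the intersections of lines
\[
 b=pu\cap p'v,\qquad b'=qu\cap q'v.
\]
Since $u=pb\cap qb'$ and $v=p'b\cap q'b'$, the map $(u,v)\mapsto(b,b')$ is birational. So $(b,b')$ is a generic pair as well. Hence no new point lies on a line spanned by $Q$, and the lines $uv$ and $bb'$ avoid $Q$. In particular the four new points are distinct; for instance, $u=b$ would put $p'$ on $uv$. The lines $ub$, $vb$, $ub'$, $vb'$ meet $Q$ only in $p,p',q,q'$, respectively. Finally, if three new points were collinear, one of these four lines would equal $uv$ or $bb'$, which avoid $Q$. The new triples are thus exactly $R_{k-1}$, $C_{k-1}$, $C_k$ and $R_k$.
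\end{proof}

\begin{proposition}[Sufficiency]\label{prop:ladder-suf}
Every realisation $P$ of $H_k(\Pi)$ is shattered by $\F_k$.
\end{proposition}

\begin{proof}
The family
\[
 M=\{E_1,E_2,E_3,R_4,\dots,R_k\}
\]
is a perfect matching of $P$. For $1\leq i\leq k$, the matchings
\[
 \{R_1,\dots,R_{i-1},C_{i+1},\dots,C_k\}\qquad\text{and}\qquad\{C_1,\dots,C_{i-1},R_{i+1},\dots,R_k\}
\]
show that $\{v_{i-1},b_i,v_i\}$ and $\{u_{i-1},b_i,u_i\}$ are holes. So every point $x$ lies in a hole $\{x,y,z\}$. The corresponding matching and the line $yz$ isolate $P-x$.

Now let $Z\sub P$ be arbitrary. Call a triple of $M$ \emph{damaged} if it is not contained in $Z$. Let $t$ be the number of damaged triples, and let $W$ be the set of points of $Z$ lying in them, so that $|W|\leq2t$. We use $k-t$ lines for the undamaged triples, and must cover $W$ with $t$ lines avoiding $P\sm Z$.

Call a pair of points of $W$ \emph{good} if its line avoids $P\sm Z$, and \emph{bad} otherwise. A single point can always be isolated by one line, as can the empty set. It therefore suffices to find $|W|-t$ disjoint good pairs, and we may assume that $|W|>t$. If $t=1$, then $Z=P-x$ for some $x$, which we have dealt with.

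A bad pair lies in a triple whose third point is outside $Z$, so each triple accounts for at most one bad pair. Call a pair \emph{mixed} if its points lie in different triples of $M$. The triple through a bad mixed pair is not in $M$, so it meets three different triples of $M$, all of them damaged.

\textbf{Case I:} $t\geq4$. Each point is in at most three bad pairs, so the graph of good pairs has minimum degree at least $|W|-4\geq|W|-t$. A graph with $n$ vertices and minimum degree $\delta$ has $\min\{\delta,\lfloor n/2\rfloor\}$ disjoint edges. As $|W|-t\leq\lfloor|W|/2\rfloor$, we are done.

\textbf{Case II:} $t=2$. All mixed pairs are good. They include one pair if $|W|=3$, and two disjoint pairs if $|W|=4$.

\textbf{Case III:} $t=3$. The triples outside $M$ meet those of $M$ as follows.
\[
\begin{array}{l|l}
\text{triple}&\text{triples of $M$ that it meets}\\\hline
C_1,\ R_2,\ C_2,\ R_3&E_1,E_2,E_3\\
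R_1&E_1,E_3,R_k\\
C_3&E_1,E_3,R_4\\
C_4&E_2,R_4,R_5\\
C_i\quad(5\leq i\leq k-1)&R_{i-1},R_i,R_{i+1}\\
C_k&E_2,R_{k-1},R_k\\
\{b_h,b_i,b_j\}\in\Pi&R_h,R_i,R_j
\end{array}
\]
So there is at most one bad mixed pair, unless the damaged triples are $E_1,E_2,E_3$. In that case the bad mixed pairs come from $C_1,R_2,C_2,R_3$, and only consecutive triples of this list intersect. In both cases, the bad mixed pairs form a graph with at most four edges, maximum degree at most two, and no cycle. The mixed pairs among any four points of $W$ contain a cycle. Hence any four points of $W$ contain a good pair, which settles $|W|=4$.

If $|W|=5$, at least four of the eight mixed pairs are good. If no two of these are disjoint, they form a star with four edges. The four leaves contain a further good pair, and it is disjoint from some edge of the star.

If $|W|=6$, the graph of good pairs has at least eight edges, minimum degree at least two, and no four independent vertices. By Tutte's theorem, a graph on six vertices with minimum degree at least two and no perfect matching either consists of two disjoint triangles or has four independent vertices. So there are three disjoint good pairs.
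\end{proof}

\begin{proposition}[Minimality]\label{prop:minimal}
The only flexible set in $H_k$ is the set of all its points.
\end{proposition}

\begin{proof}
Let $Y$ be flexible, with a perfect matching $M$. For $4\leq i\leq k$, the centre $b_i$ lies only in $R_i$ and $C_i$. For $4\leq i\leq k-1$, the point $u_i$ lies only in $R_i$ and $C_{i+1}$, and $v_i$ lies only in $C_i$ and $R_{i+1}$.

\textit{Claim.} Either all or none of $b_4,\dots,b_k$ belong to $Y$.

\textit{Proof of Claim.} Otherwise, $Y$ contains exactly one of $b_i,b_{i+1}$ for some $4\leq i\leq k-1$. Suppose that it contains $b_i$ and that $R_i\in M$; the other three possibilities are symmetric. Neither triple through $v_i$ is in $M$, so $v_i\notin Y$. Hence $R_i$ is the only triple inside $Y$ through $b_i$, and also the only one through $u_i$. Let $T$ be a hole containing $v_{i-1}$. A perfect matching of $Y\sm T$ cannot use $R_i$, so it misses $b_i$ and $u_i$. But then $T=R_i$, which is a triple.\hfill$\blacksquare_{\textit{Claim}}$

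\textbf{Case I:} $b_4,\dots,b_k\in Y$. It suffices to show that $b_1,b_2,b_3\in Y$, since then $|M|=k$. Suppose not.

Since $R_i$ meets $C_{i+1}$ and $C_i$ meets $R_{i+1}$, a matching that covers a run of consecutive centres among $b_4,\dots,b_k$ uses the same letter along the whole run. We treat the case $R_4,\dots,R_k\in M$. The other case is identical with $u,v$ and $R,C$ interchanged, as the argument does not refer to the particular triples of index at most $3$.

Let $T$ be a hole containing $b_5$, and let $M'$ be a perfect matching of $Y\sm T$. Since $|M'|=|M|-1$, it covers every centre in $Y$ except $b_5$. So it uses one letter at the index $4$ and one letter along $6,\dots,k$. The set $T$ consists of $b_5$, one of $u_4,v_4$, and one of $u_5,v_5$. If both letters are $R$, then $T=R_5$, and if both are $C$, then $T=C_5$. Thus exactly one of the letters is $C$.

It follows that $T$ and the triples of $M'$ of index at least $4$ together cover the set $R_4\cup\dots\cup R_k$ with a single substitution: $u_3$ for $v_3$, or $v_k$ for $u_k$. Let $N\sub M$ and $N'\sub M'$ consist of the triples of index at most $3$. Then $|N|=|N'|\leq2$, and $\bigcup N'$ is obtained from $\bigcup N$ by replacing exactly one point. Discard any triples common to $N$ and $N'$. If one triple remains on each side, these two share two points. If two remain on each side, one of those in $N'$ lies inside $\bigcup N$, and so shares two points with a triple of $N$. Neither is possible in a triple system.

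\textbf{Case II:} $b_4,\dots,b_k\notin Y$. Then $|M|\leq3$. Let $T$ be any hole, and let $M'$ be a perfect matching of $Y\sm T$. As $T$ is not a triple, some triple of $M'$ is not in $M$, and it meets three triples of $M$. So $|M|=3$, and $M'$ consists of two triples outside $M$, each meeting all three triples of $M$. In particular, $T$ has exactly one point in each triple of $M$.

Given $y\in Y$, apply this to a hole containing another point of the triple of $M$ through $y$. We see that $y$ lies in at least two triples inside $Y$. Each of $v_0,v_3$ lies in only one triple of index at most $3$, so neither is in $Y$. This leaves nine possible points, and $Y=E_1\cup E_2\cup E_3$. We may therefore take $M=\{E_1,E_2,E_3\}$. The other triples inside $Y$ are $C_1,R_2,C_2,R_3$. The only ones among them avoiding $v_1$ are $C_2$ and $R_3$, and these intersect. So $v_1$ lies in no hole, a contradiction.
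\end{proof}

\section{Prescribing the Sequence in the Plane}\label{sec:plane}

\begin{lemma}\label{lem:count}
There is $c>0$ such that, for every $k\geq6$, the systems $H_k(\Pi)$ include at least $\lceil(ck)^{2k/9}\rceil$ pairwise non-isomorphic ones.
\end{lemma}

\begin{proof}
There is always at least one, so by decreasing $c$ we may assume that $k$ is large. Put $m=\lfloor(k-7)/9\rfloor$. At least $3m$ centres are available for decorations, so the number of decorations is at least
\[
 \frac{(3m)!}{6^m\,m!}\geq\frac{m^{2m}}{6^m}=k^{2k/9}e^{-O(k)}.
\]
Fix $H'=H_k(\Pi')$. Order the points of $H_k$ so that each point after the first shares a triple of $H_k$ with an earlier one. Every point of $H'$ shares a triple with at most six others. Hence at most $3k\cdot6^{3k}$ bijections send all triples of $H_k$ to triples of $H'$. Each of them is an isomorphism $H_k(\Pi)\to H'$ for at most one $\Pi$. So an isomorphism class contains at most $e^{O(k)}$ of our systems.
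\end{proof}

\begin{definition}
A \emph{bouquet} is a union $X\sub\R^2$ of countably many realisations of systems $H_k(\Pi)$, called its \emph{pieces}, with the following properties. The centre $b_5$ of every piece is the origin $o$, the pieces are otherwise disjoint, and every collinear triple of $X$ lies in a single piece.
\end{definition}

A bouquet has no four collinear points.

\begin{lemma}\label{lem:bouquet}
Any countable list of systems $H_k(\Pi)$ is the list of pieces of some bouquet.
\end{lemma}

\begin{proof}
Realise each system by Lemma~\ref{lem:realise}, and translate it so that $b_5=o$. We add the pieces one at a time. Let $Q$ be the finite set built so far, let $P$ be the next piece, and choose $g\in\mathrm{GL}_2(\R)$ generically. For $p\in P-o$, the point $g(p)$ is generic, so it lies on no line spanned by $Q$. For $q\in Q-o$, the point $g^{-1}(q)$ is generic, so $q$ lies on no line spanned by $g(P)$. Thus $Q\cap g(P)=\{o\}$, and every collinear triple of $Q\cup g(P)$ lies in $Q$ or in $g(P)$.
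\end{proof}

It remains to show that neither the decorations nor the gluing creates new flexible sets.

\begin{proposition}[Necessity]\label{prop:bouquet}
Every flexible subset of a bouquet is one of its pieces.
\end{proposition}

\begin{proof}
Let $Y$ be flexible, with a perfect matching $M$. Let $T$ be a hole of $Y$, and let $M'$ be a perfect matching of $Y\sm T$. Form a graph on the triples of $M\triangle M'$ by joining those that intersect.

Write a component of this graph as $A\cup A'$, with $A\sub M$ and $A'\sub M'$. Then $\bigcup A'\sub\bigcup A$, and the difference is a subset of $T$ whose size is divisible by three. Each point of $T$ lies in a triple of $M\sm M'$. So there is one component $K=A\cup A'$ with
\[
 \textstyle\bigcup A\sm\bigcup A'=T.
\]
Since $T$ is not a triple, $K$ has more than one member. The points of $T$ are covered exactly once by $K$, and all other points of $\bigcup K$ are covered exactly twice.

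Call the centre $b_i$ of a piece \emph{special} if it is $o$ or belongs to a triple of the decoration. To such a centre associate the set
\[
 N_i=\{b_{i-1},u_{i-1},v_{i-1}\}\cup\{u_i,v_i,b_{i+1}\}
\]
in that piece. Each point of $N_i$ lies in exactly two triples of the bouquet, and is not special. The sets $N_i$ belonging to different indices, or to different pieces, are disjoint.

\textit{Claim 1.} If $b_i$ is special and $K$ contains exactly one of the triples $R_i,C_i$ of its piece, then $|T\cap N_i|\geq2$.

\textit{Proof of Claim 1.} By symmetry, suppose that $R_i\in K$ and $C_i\notin K$. If $u_i\notin T$, then $C_{i+1}\in K$. If moreover $b_{i+1}\notin T$, then $R_{i+1}\in K$. In that case $v_i$ is covered exactly once, so $v_i\in T$. Thus $T$ meets $\{u_i,b_{i+1},v_i\}$. The same argument with $v_{i-1}$, $C_{i-1}$ and $R_{i-1}$ shows that $T$ meets $\{v_{i-1},b_{i-1},u_{i-1}\}$.\hfill$\blacksquare_{\textit{Claim }1}$

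\textit{Claim 2.} All triples of $K$ lie in one piece, and none belongs to its decoration.

\textit{Proof of Claim 2.} Suppose that $K$ has triples in two pieces. Since $K$ is connected, $o$ is then covered by one triple from each of two pieces. Claim~1, applied in both, gives $|T|\geq4$, which is false.

Now suppose that $K$ contains a triple of a decoration. Each point $b_i$ of this triple either belongs to $T$, or lies in exactly one other triple of $K$. In the latter case Claim~1 gives two points of $T$ in $N_i$. This case occurs at least once, because $K$ is connected and has more than one member. Again $|T|\geq4$.\hfill$\blacksquare_{\textit{Claim }2}$

Every triple of $M$ meets some hole, and belongs to the corresponding $K$. So $M$ uses no triple of a decoration. Let $P$ be a piece containing a triple of $M$. Let $M_P$ be the set of all such triples, and put $Y_P=\bigcup M_P$.

Given $x\in Y_P$, choose a hole $T$ of $Y$ containing $x$, and form $K=A\cup A'$ as above. By Claim~2, we have $A\sub M_P$, and $(M_P\sm A)\cup A'$ is a perfect matching of $Y_P\sm T$ by undecorated triples of $P$. Hence $Y_P$ is flexible in the undecorated system, and $Y_P=P$ by Proposition~\ref{prop:minimal}. All pieces contain $o$, and only one triple of $M$ does. So there is just one such piece $P$, and $Y=P$.
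\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Part (1) is in Proposition~\ref{prop:upper}. For (2), use Lemma~\ref{lem:count} to choose $a_k$ pairwise non-isomorphic systems $H_k(\Pi)$ for each $k\geq6$. By Lemma~\ref{lem:bouquet}, there is a bouquet $X$ with exactly these pieces.

Fix $k\geq6$. As $X$ has no four collinear points, $d_k\leq3k$. By Proposition~\ref{prop:ladder-suf}, each piece with $3k$ points is shattered by $\F_k$, so $d_k=3k$. By Lemma~\ref{lem:flexible} and Proposition~\ref{prop:bouquet}, no other subset of $X$ of this size is shattered by $\F_k$. Hence $s_k(X,\F_1)=a_k$.
\end{proof}

We have not tried to optimise the exponents $2/9$ and $12$ in Theorem~\ref{thm:C}. The theorem does show that monotonicity for the whole plane, if true, must depend on a property which its subsets need not share.

\begin{question}
Is $(s_k(\R^2,\F_1))_{k\geq1}$ non-decreasing? Is it unbounded?
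\end{question}

\begin{thebibliography}{BEHW89}

\bibitem[AMY16]{AMY}
N.~Alon, S.~Moran and A.~Yehudayoff, \emph{Sign rank versus VC dimension}, arXiv:1503.07648, version of July 2016.

\bibitem[BEHW89]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth, \emph{Learnability and the Vapnik--Chervonenkis dimension}, J. ACM \textbf{36} (1989), 929--965.

\bibitem[CMK19]{CMK19}
M.~Csik\'os, N.~H. Mustafa and A.~Kupavskii, \emph{Tight lower bounds on the VC-dimension of geometric set systems}, J. Mach. Learn. Res. \textbf{20} (2019), no.~81, 1--8.

\bibitem[EA07]{EA07}
D.~Eisenstat and D.~Angluin, \emph{The VC dimension of $k$-fold union}, Inform. Process. Lett. \textbf{101} (2007), 181--184.

\bibitem[Eis09]{Eis09}
D.~Eisenstat, \emph{$k$-fold unions of low-dimensional concept classes}, Inform. Process. Lett. \textbf{109} (2009), 1232--1234.

\bibitem[EPW25]{EPW25}
P.~E. Eleftheriou, A.~Papadopoulos and F.~Westhead, \emph{Exact VC-dimensions of certain geometric set systems}, arXiv:2501.09847, 2025.

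\bibitem[HS26]{HS26}
I.~Hoshen and W.~Samotij, \emph{Optimal lower bounds for epsilon-nets for lines in the plane}, arXiv:2608.11457, 2026.

\bibitem[LP86]{LP86}
L.~Lov\'asz and M.~D. Plummer, \emph{Matching Theory}, North-Holland, 1986.

\bibitem[Mat70]{Mat70}
Yu.~V. Matiyasevich, \emph{Enumerable sets are Diophantine}, Dokl. Akad. Nauk SSSR \textbf{191} (1970), 279--282.

\bibitem[RBG01]{RBG01}
L.~R\'onyai, L.~Babai and M.~K. Ganapathy, \emph{On the number of zero-patterns of a sequence of polynomials}, J. Amer. Math. Soc. \textbf{14} (2001), 717--735.

\bibitem[VC71]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis, \emph{On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. \textbf{16} (1971), 264--280.

\end{thebibliography}

\end{document}
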